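# Discovering homogeneous languages without finite illustratability

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Fulop (2003) proposed a discovery procedure for type-logical lexicons, and equated its range with those term-labeled tree languages of permitted multimodal logics which are both *syntactically homogeneous* and *finitely illustratable*. This paper obtains such a characterization without the second condition. We take a permitted logic to have finitely many linear, modally licensed structural rules, under which each structure has finitely many descendants. From any such logic we construct another, at least as expressive, and a procedure whose range is exactly the homogeneous languages of the new logic. Over all permitted logics, these are the homogeneous languages that are decidable and need only finitely many assignments of simple types to words. On independent random positive examples the procedure converges to a correct lexicon with probability one, provided that sentence probabilities do not decay too quickly with length. It works by enumeration, and no efficiency is claimed.

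## 1.1 Introduction

A theory of possible human languages is more convincing if the languages it allows are just those which some discovery procedure can reach. Fulop (2003) pursued such a match for *term-labeled tree* (TLT) languages, whose sentences pair a tree of words with a lambda term. He called a language *syntactically homogeneous* if the forms that may fill a position depend only on where that position is. He called it *finitely illustratable* if, roughly, all its positions arise from finitely many by repeating recursive patterns. His main result (Corollary 8 there) says that, in the union over all permitted type logics, the range of his procedure SUTL consists of the generated languages with both properties. A later two-stage procedure (Fulop, 2010, 2011) was analyzed in terms of learning from good examples. We know of no earlier procedure whose range is characterized by homogeneity alone.

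We give one here. For every permitted logic $R$, in the precise sense of Section 1.2, we construct a permitted logic $R_g$ that generates all the languages of $R$. We then give a procedure whose range is exactly the homogeneous languages of $R_g$. Taking unions gives Fulop's equality with finite illustratability deleted, and the resulting class also has a description that mentions no grammars (Corollary 14). The procedure returns a single lexicon, which always generates the sample. It converges to the target whenever short sentences are not withheld for too long. Our proofs do not rely on those for SUTL, which as printed can in fact return a grammar whose language is not homogeneous (Example 3).

Most of the work goes into determining exactly which TLT languages the permitted logics generate. The closest results known to us concern strings. Unrestricted multimodal grammars are Turing-complete (Carpenter, 1999), while non-expanding ones generate the context-sensitive languages (Moot, 2002; see Moot, 2026, for recent lower bounds with more restricted rules). Homogeneity is a property of trees and terms together, so we must control every lambda term that a grammar derives, including higher-order ones. We must also keep the whole logic decidable.

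The result has two costs. The lexicons discovered belong to $R_g$, whereas SUTL keeps the logic it is given. They also encode programs, and are not offered as plausible linguistic analyses.

## 1.2 Permitted logics and their languages

Formulae are built from atoms, including the sentence type $s$, by finitely many families of slashes $/_i,\backslash_i$ and unary modalities $\Diamond_a,\Box_a$. A *structure* is a nonempty tree with binary nodes $(\Delta,\Theta)_i$, unary nodes $\langle\Delta\rangle_a$ called *brackets*, and leaves $x:A$ carrying distinct variables. Its size is its number of nodes. For a string $u=a_1\dots a_l$, the notation $\langle\Delta\rangle_u$ nests the brackets with $a_1$ outermost, and $\Diamond_uA$ means $\Diamond_{a_1}\dots\Diamond_{a_l}A$.

We use the Cut-free sequent calculus (Moortgat, 1997), with modalities leaving no trace in terms. It has the axioms $x:A\Rightarrow x:A$, the following rules, and their mirror images for $\backslash_i$.

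$$\frac{\Theta\Rightarrow N:B\qquad \Delta[y:A]\Rightarrow M:C}{\Delta[(x:A/_iB,\Theta)_i]\Rightarrow M[y:=xN]:C}\,{/L}\qquad\frac{(\Delta,x:B)_i\Rightarrow M:A}{\Delta\Rightarrow\lambda x.M:A/_iB}\,{/R}$$

$$\frac{\Delta[\langle x:A\rangle_a]\Rightarrow M:C}{\Delta[x:\Diamond_aA]\Rightarrow M:C}\,\Diamond L\qquad\frac{\Delta\Rightarrow M:A}{\langle\Delta\rangle_a\Rightarrow M:\Diamond_aA}\,\Diamond R$$

$$\frac{\Delta[x:A]\Rightarrow M:C}{\Delta[\langle x:\Box_aA\rangle_a]\Rightarrow M:C}\,\Box L\qquad\frac{\langle\Delta\rangle_a\Rightarrow M:A}{\Delta\Rightarrow M:\Box_aA}\,\Box R$$

A *structural rule* is a rewrite rule on structures, with variables $X,Y,Z,\dots$ at its leaves. We read it from conclusion to premise: if $\Delta\to\Delta'$, then $\Delta\Rightarrow M:C$ follows from $\Delta'\Rightarrow M:C$. A logic is *permitted* when:

1. It has finitely many structural rules, and each variable of a rule occurs exactly once on either side.
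2. The left side of each rule contains a bracket.
3. Every structure has finitely many descendants under $\to^*$.

Fulop asks for Cut-elimination and the subformula property, which such rules preserve, and intends his logics to be decidable. Condition 3 is our way of guaranteeing this. He also bounds the length of modal prefixes by a number $k$, and then takes the union over $k$. Every lexicon obeys some such bound, so we omit it. A statement about one logic therefore concerns one set of rules, with $k$ depending on the lexicon.

Words are coded as binary strings. A *sentence* $M:\Gamma$ consists of a binary tree of words $\Gamma$ and a $\beta\eta$-normal linear lambda term $M$ such that:

- the free variables of $M$ correspond one-to-one to the leaves of $\Gamma$, and stand for their meanings;
- no subterm of $M$ is closed;
- $M$ is not an abstraction.

Names of variables are immaterial. The *length* of a sentence is its number of leaves. A *language* is a set $L$ of sentences, and $L_{\le n}$ is the set of its members of length at most $n$. (Fulop's lambda fragment also requires bound variables to be peripheral. Discarding the other terms would change none of our proofs, since that requirement is easily tested and survives the exchanges of Section 1.3.)

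A *lexicon* $I$ is a finite set of pairs of a word and a formula. One binary mode, written $\circ$, is the mode of syntax trees. Form a structure $\Delta$ from $\Gamma$ by giving every node this mode and replacing each word with a formula that $I$ assigns to it. If $\Delta\Rightarrow M':s$ is provable in $R$, and $M$ is the $\eta$-normal form of $M'$, then $I$ *generates* $M:\Gamma$. We write $L_R(I)$ for the set generated, and $\Lambda TL(R)$ for the class of all these sets.

A *typing* $\tau$ is a finite set of pairs of a word and a simple type over one atom $o$. It *types* $M:\Gamma$ if each leaf can be given a type paired with its word so that $M$ has type $o$. A language is *finitely typed* if one typing types all its members.

**1 LEMMA** *(a) Every finite language is finitely typed. (b) The sentences of length $n$ typed by a given $\tau$ have size $O(n)$, with a constant computable from $\tau$. (c) If $R$ is permitted, then $L_R(I)$ is a language, a typing for it is computable from $I$, and $L_R(I)_{\le n}$ is computable from $I$ and $n$.*

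*Proof.* (a) Every $\beta$-normal linear term is typable, by induction. For $xN_1\dots N_l$, the $N_j$ have disjoint free variables, so they can be given types $\alpha_j$ independently. Then give $x$ the type $\alpha_1\to\dots\to\alpha_l\to o$. Abstractions are immediate.

(b) By a similar induction, the number of applications and abstractions in a typed $\beta$-normal linear term is at most the total number of arrows in its type and the types of its free variables.

(c) By induction on proofs, derived terms are linear, $\beta$-normal and without closed subterms. They are typed by erasing modalities, reading slashes as arrows, and reading all atoms as $o$. These properties survive $\eta$-reduction, and a term of type $o$ is not an abstraction.

To find all terms derivable for a given antecedent and succedent, compute the finitely many descendants of the antecedent, and try the axiom and each logical rule on each. The premises have fewer connectives, so the recursion terminates. $\square$

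## 1.3 Exchange and syntactic homogeneity

An address in a term is a string of steps *fun*, *arg* and *body*. An address in a word tree is a string over $\{0,1\}$. A *focus* of $M:\Gamma$ is a pair of addresses $(p,p')$ such that the free variables of the subterm at $p$ correspond exactly to the leaves of the subtree at $p'$. That subterm and subtree make up a *form*, and replacing them with placeholders leaves a *usage*.

Fulop's inductive definition makes two usages *shape-equivalent* just when their foci are the same pair of addresses. A language is *syntactically homogeneous* if shape-equivalent usages drawn from it are completed to members of it by the same forms. We write $\Lambda TL(R)_{\rm hom}$ for the homogeneous members of $\Lambda TL(R)$.

If two sentences have a common focus $(p,p')$, an *exchange* puts the form from one into the usage from the other. The result is again a sentence. Indeed, if $p$ is empty or ends in *fun*, then neither subterm is an abstraction. No $\eta$-redex is created, because neither subterm contains a variable bound outside it. Thus a language is homogeneous if and only if it is closed under exchange. This is an analogue of path closure for ordinary tree languages (Virágh, 1980).

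Let $\mathrm{cl}(D)$ be the closure of $D$ under exchange. An exchange creates no new word, term address or tree address. So if $D$ is finite, then $\mathrm{cl}(D)$ is finite and computable in *elementary* time, that is, in time bounded by a tower of exponentials of fixed height.

**2 EXAMPLE** Let $\kappa_1$ be $\mathbf b:\mathrm b$, and if $\kappa_n$ is $M:\Gamma$, let $\kappa_{n+1}$ be $\mathbf a(M):[\mathrm a\ \Gamma]$. An exchange between two of these combs returns one of the two. Hence $L_S=\{\kappa_n:n\in S\}$ is homogeneous for every set $S$ of positive integers. It is typed by $\mathrm a:o\to o$ and $\mathrm b:o$.

Fulop's definition of finite illustratability leaves some room for interpretation. On the reading suggested by his Example 2, a recursively redundant extension at most doubles the length of a comb, so $L_S$ is not finitely illustratable when $S$ is the set of powers of 3. Nothing below relies on this reading.

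**3 EXAMPLE** Consider the sample

$$\mathbf c(\mathbf a(\mathbf b)):[\mathrm c\ [\mathrm a\ \mathrm b]],\qquad(\mathbf d(\mathbf e))(\mathbf f):[[\mathrm d\ \mathrm e]\ \mathrm f].$$

SUTL unifies only the types of single words at the same focus, and these six words occupy six different foci. It therefore returns general form lexicons, which by definition generate exactly the sample. But an exchange at $(\mathit{arg},1)$ gives $\mathbf c(\mathbf f):[\mathrm c\ \mathrm f]$. So Proposition 4 of Fulop (2003), that SUTL yields only homogeneous languages, fails for the algorithm as printed.

Our procedure will never test whether a grammar is homogeneous. Instead it repairs every language, in a way that leaves the homogeneous ones unchanged. We need complexity classes large enough to accommodate the repair.

A *scale* is a function $g:\mathbb N\to\mathbb N$ such that $g(0)\ge1$, $g(k+1)\ge2^{g(k)}$, and the relation $\ell<g(k)$ is decidable in deterministic space $O(k+\ell)$. The *tower scale* has $g(0)=1$ and $g(k+1)=2^{g(k)}$.

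Every total computable $f$ is bounded by a scale. Let $t(k)$ be the running time of a machine writing $f(k)$ in unary, and put $g(0)=t(0)+1$ and $g(k+1)=\max(2^{g(k)},t(k+1))$. To test $\ell<g(k)$, compute the successive values, stopping as soon as a value or a step count exceeds $\ell$.

A language $L$ is *$g$-bounded* if there are a program $e$ and an integer $c\ge1$ such that $e$ lists $L_{\le n}$ within $g(cn)$ steps for all $n\ge1$. If also $\tau$ types $L$, we call $(\tau,e,c)$ a *presentation* of $L$. Note that $g((c+d)n)$ is at least the $d$-fold exponential of $g(cn)$. Thus any time bound elementary in $g(cn)$ can effectively be replaced by one of the form $g(c'n)$. We use this fact without further comment.

**4 LEMMA** *From a presentation of $L$ one can compute a presentation of a homogeneous language $L^\flat$, which equals $L$ if $L$ is homogeneous.*

*Proof.* We use the familiar device of following an enumeration until a violation appears. Let $(\tau,e,c)$ be the presentation, and put $H_m=\mathrm{cl}(L_{\le m})$. Call $m$ *good* if $\tau$ types $H_m$ and $(H_m)_{\le m}=L_{\le m}$. Zero is good. Since the $H_m$ increase, every number below a good number is good. Define

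$$L^\flat=\bigcup_{m\text{ good}}H_m .$$

This is the union of a chain of homogeneous languages typed by $\tau$, so it is homogeneous and typed by $\tau$. If $L$ is homogeneous, then $H_m\subseteq L$ for all $m$. Every $m$ is then good, and $L^\flat=L$.

Given $n$, let $m$ be the largest good number not exceeding $n$. If $m<n$, then $L^\flat=H_m$. If $m=n$, then $(H_j)_{\le n}=L_{\le n}$ for every good $j\ge n$. In both cases $(L^\flat)_{\le n}=(H_m)_{\le n}$, and this set can be listed in time elementary in $g(cn)$ and the size of $\tau$. $\square$

## 1.4 Programmable type logics

To turn repaired languages back into grammars, we prove the following.

**5 PROPOSITION** *For every scale $g$ one can construct a permitted logic $R_g$ whose languages are exactly the finitely typed $g$-bounded languages. Lexicons for $R_g$ and presentations can be computed from one another.*

The logic has three binary modes, written $\circ$, $\otimes$ and $\cdot$, and three groups of structural rules. *Flattening* rules copy the word tree, together with a program supplied by the lexicon, into a string of brackets at the root. *Machine* rules run the program, which writes a new string. *Combinatory* rules make that string dictate the lambda term. The alphabets of bracket labels introduced below are disjoint.

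We begin with the combinatory rules. Combinators also appear in the structural rules of Barker and Shan (2014). Ours are brackets, and we reduce them to a finite stock by an idea of Church (1937). Put

$$\mathsf B=\lambda xyz.x(yz),\quad \mathsf C=\lambda xyz.xzy,\quad \mathsf I=\lambda x.x,\quad \mathsf T=\lambda xy.yx,\quad U^*=\lambda x.xU,$$

and let $\Sigma=\{\mathsf B,\mathsf T,\mathsf B^*,\mathsf C^*,\mathsf I^*\}$. A string $a_1\dots a_l$ over $\Sigma$ *denotes* $\lambda x.a_1(\dots(a_lx))$.

Every closed linear term $U$ is $\beta\eta$-equal to the denotation of a nonempty string, which we fix and call $\ulcorner U\urcorner$. To see this, write $U$ as an applicative combination of $\mathsf B,\mathsf C,\mathsf I$, using $\lambda x.PQ=\mathsf C(\lambda x.P)Q$ or $\lambda x.PQ=\mathsf BP(\lambda x.Q)$ according to where $x$ occurs. The identity $(PQ)^*x=Q^*(P^*(\mathsf Bx))$ then gives a string for $U^*$ by induction, and $Ux=U^*(\mathsf Tx)$.

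The combinatory rules are as follows, where $a$ ranges over $\Sigma$.

| | Rule | $U$ |
|---|---|---|
| K1 | $\langle X\otimes Y\rangle_{\ulcorner U\urcorner}\to X\cdot Y$ | $\lambda p.p\,\mathsf I$ |
| K2 | $\langle X\otimes Y\rangle_{\ulcorner U\urcorner}\to Y\otimes X$ | $\lambda p.p(\lambda xyk.kyx)$ |
| K3 | $\langle (X\otimes Y)\otimes Z\rangle_{\ulcorner U\urcorner}\to X\otimes(Y\otimes Z)$ | $\lambda p.p(\lambda qz.q(\lambda xyk.kx(\lambda h.hyz)))$ |
| K4 | $\langle X\otimes Y\rangle_{\ulcorner U\urcorner}\to\langle X\rangle_a\otimes Y$ | $\lambda p.p(\lambda xyk.k(ax)y)$ |
| K5 | $\langle X\rangle_{\ulcorner U\urcorner}\cdot Y\to X\otimes Y$ | $\lambda xyk.kxy$ |
| K6 | $\langle X\rangle_{\ulcorner U\urcorner}\cdot Y\to\langle X\cdot Y\rangle_a$ | $\mathsf Ba$ |

Let $\top$ be a further label, and put $O=\Box_\top s$. Translate simple types by $\overline o=O$ and $\overline{\alpha\to\alpha'}=\overline{\alpha'}/\overline\alpha$, using the slash of mode $\cdot$. The resulting formulae are called *plain*.

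A structure is *combinatory* if it has no $\circ$, its brackets belong to $\Sigma\cup\{\top\}$, and each of its formulae is plain or $s$. Its *value* $|\Delta|$ is the term defined by

$$|x:A|=x,\qquad|\Delta\cdot\Theta|=|\Delta|\,|\Theta|,\qquad|\Delta\otimes\Theta|=\lambda k.k\,|\Delta|\,|\Theta|,$$

$$|\langle\Delta\rangle_a|=a\,|\Delta|\quad(a\in\Sigma),\qquad|\langle\Delta\rangle_\top|=|\Delta|.$$

Reduction of the terms in the table shows that K1–K6 preserve values up to $\beta\eta$-equality. Every other rule of $R_g$ will have a bracket outside $\Sigma\cup\{\top\}$ on its left side.

**6 LEMMA** *If $\Delta$ is combinatory, $C$ is plain or $s$, and $\Delta\Rightarrow M:C$ is provable, then $M=_{\beta\eta}|\Delta|$.*

*Proof.* Use induction on the proof, all of whose sequents are of the same kind. Axioms are immediate. The rules $\Box L$ and $\Box R$ change neither the term nor the value, and the only applicable structural rules are K1–K6. For $/L$, substitute $x|\Theta|$ for $y$ in $|\Delta[y:A]|$. For $/R$, use $\lambda x.|\Delta|x=_\eta|\Delta|$. $\square$

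A *$\otimes$-tree* is a structure built with $\otimes$ alone.

**7 LEMMA** *Let $M$ be a $\beta$-normal linear term without closed subterms, and $E$ a $\otimes$-tree whose leaves are its free variables $x_j$. One can compute in elementary time a string $w=w(E,M)$ over $\Sigma$, independent of types, with these properties.*

*(a) If $M$ has type $\alpha$ when the $x_j$ have types $\alpha_j$, and the leaves of $E$ are labeled $x_j:\overline{\alpha_j}$, then $\langle E\rangle_w\Rightarrow M:\overline\alpha$ is provable. If $\alpha=o$, so is $\langle E\rangle_{\top w}\Rightarrow M:s$.*

*(b) $|\langle E\rangle_w|=_{\beta\eta}M$.*

*Proof.* Write $\Delta\succeq\Theta$ if $\langle\Delta\rangle_u\to^*\Theta$ by combinatory rules for some string $u$ over $\Sigma$. This relation is reflexive and transitive, and $\Delta\succeq\langle\Delta\rangle_u$.

Using K4 once for each letter of $u$ gives $\Delta\otimes\Psi\succeq\langle\Delta\rangle_u\otimes\Psi$. So $\Delta\succeq\Theta$ implies $\Delta\otimes\Psi\succeq\Theta\otimes\Psi$, and K2 gives the same on the other side of $\otimes$. The sequence K2, K3, K2, K3, K2 reverses the reassociation K3. Hence $E\succeq E'$ for any two $\otimes$-trees with the same leaves.

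We prove (a) by induction on $M$. Suppose $M=xN_1\dots N_l$ with $l\ge0$. Choose $\otimes$-trees $E_j$ on the free variables of the $N_j$, and put $\Delta_j=\langle E_j\rangle_{w(E_j,N_j)}$. By the preceding paragraph and K1,

$$E\ \succeq\ (\dots(x\otimes E_1)\dots)\otimes E_l\ \succeq\ (\dots(x\cdot\Delta_1)\dots)\cdot\Delta_l .$$

Let $w$ witness this. The last structure proves $M:\overline\alpha$ by the induction hypothesis and $l$ uses of $/L$, starting from the axiom for $\overline\alpha$. If $\alpha=o$, we may start instead from the provable sequent $\langle y:O\rangle_\top\Rightarrow y:s$ and take the same steps inside the bracket.

Suppose $M=\lambda x.N$, so that $\alpha\ne o$. Let $w(E\otimes x,N)=a_1\dots a_l$, and put

$$w=\ulcorner\mathsf Ba_1\urcorner\dots\ulcorner\mathsf Ba_l\urcorner\,\ulcorner\lambda xyk.kxy\urcorner .$$

By K6 and K5, $\langle E\rangle_w\cdot x\to^*\langle E\otimes x\rangle_{a_1\dots a_l}$. The induction hypothesis and $/R$ finish this case.

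Each passage under a $\otimes$ or a $\lambda$ increases string lengths by at most a constant factor and an additive constant. A shortest chain of rearrangements visits each $\otimes$-tree at most once. The construction therefore takes elementary time. Finally, $M$ is typable, so (b) follows from (a) and Lemma 6. $\square$

The flattening rules use the alphabet $\Omega=\{0,1,\#,\star,\bullet\}$ and a marker $\mathsf h$. For $a\in\Omega$ they are:

$$\begin{aligned}
&\text{F1}&\langle X\rangle_a\circ Y&\to\langle X\circ Y\rangle_a\\
&\text{F2}&\langle X\rangle_{\mathsf h}\circ\langle Y\rangle_a&\to\langle\langle X\rangle_{\mathsf h}\circ Y\rangle_a\\
&\text{F3}&\langle X\rangle_{\mathsf h}\circ\langle Y\rangle_{\mathsf h}&\to\langle X\otimes Y\rangle_{\bullet\,\mathsf h}
\end{aligned}$$

Given an integer $d\ge1$ and a nondeterministic program $\pi$ written in binary, we encode word trees by

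$$\mathrm{code}(v)=\star^d\,\pi\,\#\,v,\qquad\mathrm{code}([\Gamma\ \Gamma'])=\mathrm{code}(\Gamma)\,\mathrm{code}(\Gamma')\,\bullet .$$

The code determines $d$, $\pi$ and the tree.

The machine rules simulate a fixed nondeterministic one-tape machine, which depends only on $g$. Its tape lies between end markers $\triangleright$ and $\triangleleft$. Each cell has a work track and an input track, the latter holding a letter of $\Omega$ or a blank. No transition changes the input track, or creates, erases or passes an end marker. The machine has two phases.

*Growth.* In its initial state $q_0$ the machine moves left to the nearest $\triangleright$, clearing the work track, and halts if it meets $\triangleleft$ on the way. It then tests deterministically whether $\ell<g(k)$, where $\ell$ is the number of cells and $k$ the number of stars on the input track. Since $k\le\ell$, a large enough work alphabet lets this test fit on the tape. If $\ell<g(k)$, it goes to $\triangleleft$ in state $q_+$, inserts a blank cell before that marker, and returns to state $q_0$. Otherwise it enters the second phase, from which it never returns.

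*Execution.* If the input track is $\mathrm{code}(\Gamma)$ followed by blanks, the machine simulates $\pi$ on $\Gamma$ using the work track. It halts without result if the input has another form or space runs out. If $\pi$ outputs a string $w$ over $\Sigma$, the machine leaves $w$ on an otherwise blank work track and stops on $\triangleleft$ in state $q_f$.

Following Huet and Lankford (1978), we give each tape symbol $\gamma$ two labels, a *left letter* $\gamma^L$ and a *right letter* $\gamma^R$. The states and two symbols $\mathsf r,\mathsf z$ are labels too. A string rule $u\to u'$ abbreviates $\langle X\rangle_u\to\langle X\rangle_{u'}$. Below, $a^R$ is the cell with input $a\in\Omega$ and blank work track, and $\sqcup$ is the wholly blank cell.

| | Rule | Condition |
|---|---|---|
| M1 | $\mathsf h\to\mathsf r\,\triangleleft^R$ | |
| M2 | $a\,\mathsf r\to\mathsf r\,a^R$ | $a\in\Omega$ |
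| M3 | $\mathsf r\to\triangleright^L q_0$ | |
| M4 | $q\,\gamma^R\to\delta^Lq'$ | $(q,\gamma)\mapsto(q',\delta)$ moving right |
| M5 | $\theta^Lq\,\gamma^R\to q'\theta^R\delta^R$ | $(q,\gamma)\mapsto(q',\delta)$ moving left |
| M6 | $q_+\triangleleft^R\to q_0\sqcup^R\triangleleft^R$ | |
| M7 | $q_f\triangleleft^R\to\mathsf z$ | |
| M8 | $\gamma^L\mathsf z\to\mathsf z\,a$ | cell $\gamma$ has work symbol $a\in\Sigma$ |
| M9 | $\gamma^L\mathsf z\to\mathsf z$ | cell $\gamma$ has blank work track |
| M10 | $\triangleright^L\mathsf z\to\top$ | |

This completes the definition of $R_g$. Condition 3 must hold for all structures, including those which represent no sensible computation. For this reason the machine restarts after each insertion, in the spirit of the machines of Davis (1956) that halt from every configuration. Call a bracket a *head* if its label is $\mathsf h$, $\mathsf r$, $\mathsf z$ or a state. Call it a *star* if its label is $\star$ or a tape letter with $\star$ on the input track.

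**8 LEMMA** *If a structure has size $m$, at most $k$ heads and at most $k$ stars, then each descendant has size at most $m+k(g(k)+2)$, at most $k$ heads and at most $k$ stars. Consequently $R_g$ is permitted.*

*Proof.* No rule increases the number of heads or stars. Only M1, M3 and M6 increase size, each by one node. Follow each head through a rewriting sequence, regarding F3 as deleting one of its two heads. A head uses M1 and M3 at most once each. It suffices to show that it uses M6 at most $g(k)$ times.

The *tape* of a head consists of the maximal run of left letters immediately above it and the maximal run of right letters immediately below it. Distinct heads have disjoint tapes. The K and F rules contain no tape letters, and the tape letters of an M rule belong to the head in that rule. Moreover, no right side is a bare variable, has a right letter at its root, or has a left letter immediately above a variable. Thus a step not involving a given head can neither alter nor extend its tape.

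After its first use of M6, a head is in state $q_0$ on a cell followed by $\triangleleft$. Either it becomes stuck, or it reaches a $\triangleright$ having cleared a properly delimited tape, with $\ell\ge1$ cells and $k'\le k$ stars. From then on it behaves as specified. Each further use of M6 requires $\ell<g(k')\le g(k)$ and increases $\ell$. This proves the bound.

All descendants have the same leaves and bounded size, so there are finitely many. Conditions 1 and 2 hold by inspection. $\square$

We next show that logical inferences cannot be used to bypass the machine. Suppose each formula of $\Delta$ is either $s$ or $\Diamond_uA$, with $A$ plain and $u$ possibly empty. Let $\Delta^\sharp$ result from replacing each leaf $x:\Diamond_uA$ by $\langle x:A\rangle_u$, and each leaf $x:s$ by $\langle x:O\rangle_\top$.

**9 LEMMA** *Let $\Delta$ be such a structure, let $C$ be plain or $s$, and suppose $\Delta\Rightarrow M:C$ is provable.*

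*(a) $\Delta^\sharp\Rightarrow M:C$ is provable.*

*(b) If $C=s$, then $\Delta^\sharp\to^*\langle\Theta\rangle_\top$ for some $\Theta$ such that $\Theta\Rightarrow M:O$ is provable.*

*Proof.* All sequents in the proof satisfy the same hypotheses, and $\Diamond R$ does not occur. The premise and conclusion of $\Diamond L$ or $\Box L$ have the same image under $\sharp$. Every other rule commutes with $\sharp$. An axiom is unchanged or becomes the provable sequent $\langle x:O\rangle_\top\Rightarrow x:s$. This gives (a).

For (b), use induction on the proof, which cannot end in a right rule. For an axiom, take $\Theta$ to be $x:O$. The cases of $\Diamond L$, $\Box L$ and structural rules follow from the observations just made.

For $/L$, let the premises be $\Psi\Rightarrow N:B$ and $\Delta[y:A]\Rightarrow M':s$. By induction, $\Delta^\sharp[y:A]\to^*\langle\Theta[y:A]\rangle_\top$, where $\Theta[y:A]\Rightarrow M':O$ is provable. Structural rules do not inspect leaves, so the same steps give

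$$\Delta^\sharp[(x:A/B)\cdot\Psi^\sharp]\to^*\langle\Theta[(x:A/B)\cdot\Psi^\sharp]\rangle_\top .$$

By (a) and $/L$, the structure inside the last bracket proves $M'[y:=xN]:O$. $\square$

Fix $d$, $\pi$, a word tree $\Gamma$ with leaves $v_1,\dots,v_n$, and plain formulae $A_j$. Let $E_\Gamma$ be the $\otimes$-tree of shape $\Gamma$ with leaves $x_j:A_j$. Let $\Delta_\Gamma$ be the $\circ$-tree of shape $\Gamma$ with $\langle x_j:A_j\rangle_{\mathrm{code}(v_j)\mathsf h}$ in place of the $j$th leaf.

**10 LEMMA** *(a) If a run of $\pi$ on $\Gamma$ with output $w$ can be simulated in $g(dn)$ cells, then $\Delta_\Gamma\to^*\langle E_\Gamma\rangle_{\top w}$.*

*(b) If $\Delta_\Gamma\to^*\langle\Theta\rangle_\top$, then $\langle E_\Gamma\rangle_w\to^*\Theta$ by combinatory rules, for some output $w$ of $\pi$ on $\Gamma$.*

*Proof.* (a) By induction on $\Gamma$, the F rules yield $\langle E_\Gamma\rangle_{\mathrm{code}(\Gamma)\mathsf h}$. Rules M1–M3 set up a tape with $dn$ stars, which grows to at least $g(dn)$ cells. The machine follows the given run, and M7–M10 replace the tape with $\top w$.

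(b) Before the first use of M1, only F rules can apply. Until then, the structures have the form

$$P::=\langle P\rangle_a\ \ (a\in\Omega)\quad\mid\quad P\circ P\quad\mid\quad\langle E\rangle_{\mathsf h}\ \ (E\text{ a }\otimes\text{-tree}).$$

Define a string $\rho(P)$ by $\rho(\langle P\rangle_a)=a\rho(P)$, $\rho(P\circ P')=\rho(P)\rho(P')\bullet$, and $\rho(\langle E\rangle_{\mathsf h})=\varepsilon$. The F rules preserve $\rho$ and the underlying binary tree of leaves, and initially $\rho=\mathrm{code}(\Gamma)$. So if no $\circ$ remains when M1 is first used, the structure at that moment is $\langle E_\Gamma\rangle_{\mathrm{code}(\Gamma)\mathsf h}$.

Suppose instead that some $\circ$ remains. Call a bracket a *blocker* if it is a left letter, $\top$, or a head other than $\mathsf h$. After M1 there is a path from the root to a blocker which passes only through $\Omega$-brackets and $\circ$-nodes, including at least one $\circ$. Every later step leaves such a path:

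- A step whose left side has no node on the path leaves it intact. This covers all K steps and M1.
- F1 and F2 lift an $\Omega$-bracket past a $\circ$, which preserves the form of the path.
- F3 cannot apply on the path, since the path cannot enter an $\mathsf h$.
- M2 on the path moves its final blocker up past an $\Omega$-bracket.
- Any other M step on the path replaces the final blocker with a blocker.

The root can then never be $\top$, contrary to assumption.

Thus the machine is started from $\langle E_\Gamma\rangle_{\mathrm{code}(\Gamma)\mathsf h}$, with one head and no $\circ$. If M3 were used before M2 had absorbed the whole code, an $\Omega$-bracket would stay at the root forever. So the M steps perform a computation on $\mathrm{code}(\Gamma)$. To produce $\top$, it must reach $q_f$ with an output $w$ of $\pi$, and then emit $w$ by M7–M10. Any K steps made during the emission act below $\mathsf z$, inside the variable of the string rules, and can be postponed until after M10. From then on only K rules apply. $\square$

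*Proof of Proposition 5.* The logic is permitted by Lemma 8.

Let $I$ be a lexicon, let $c$ exceed its size, and put $k=cn$. In the proof search of Lemma 1 for sentences of length at most $n$, each branch has at most $k$ logical inferences. Read upward, each adds at most two nodes, of which at most one is a bracket. The initial antecedent has no brackets. By Lemma 8, every antecedent encountered therefore has at most $k$ heads, at most $k$ stars, and size at most

$$2n+2k+(k+1)k(g(k)+2).$$

The recursion has depth at most $k$, so it takes time elementary in $g(cn)$. With the typing from Lemma 1, this gives a presentation of $L_{R_g}(I)$.

Conversely, let $(\tau,e,c)$ present $L$. Let $\pi$ be the program which, on a tree $\Gamma$ of length $n$, lists $L_{\le n}$, chooses an $M$ with $M:\Gamma\in L$, and outputs $w(E_\Gamma,M)$. It fails if there is no such $M$. Its running time is elementary in $g(cn)$, so we can compute a $d$ for which all its runs can be simulated in $g(dn)$ cells. Put

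$$I=\{(v,\ \Diamond_{\mathrm{code}(v)\mathsf h}\,\overline\alpha):(v,\alpha)\in\tau\}.$$

If $M:\Gamma\in L$, choose types from $\tau$ that give $M$ the type $o$. Read upward, $\Diamond L$ turns the corresponding antecedent into $\Delta_\Gamma$. Lemmas 10(a) and 7(a) complete a proof of $M:s$. So $I$ generates $M:\Gamma$.

Now let $\Delta\Rightarrow M':s$ be provable, where $\Delta$ is formed from $\Gamma$ using $I$. Then $\Delta^\sharp=\Delta_\Gamma$. Lemmas 9(b) and 10(b) give a combinatory $\Theta$ and a member $M:\Gamma$ of $L$ such that $\Theta\Rightarrow M':O$ is provable and $\langle E_\Gamma\rangle_{w(E_\Gamma,M)}\to^*\Theta$ by K rules. By Lemmas 6 and 7(b),

$$M'=_{\beta\eta}|\Theta|=_{\beta\eta}|\langle E_\Gamma\rangle_{w(E_\Gamma,M)}|=_{\beta\eta}M .$$

By the Church–Rosser theorem, the normal form of $M'$ is $M$. Hence $I$ generates exactly $L$. $\square$

**11 COROLLARY** *The languages of permitted logics are exactly the decidable finitely typed languages. From a permitted $R$ one can compute a scale $g$ with $\Lambda TL(R)\subseteq\Lambda TL(R_g)$. The tower scale serves for every permitted $R$ whose rules never increase size.*

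*Proof.* Generated languages are decidable and finitely typed by Lemma 1(c). Conversely, if $L$ has these properties, Lemma 1(b) lets us list $L_{\le n}$ within a computable time bound. So $L$ is $g$-bounded for some scale $g$, and Proposition 5 applies.

Given $R$, let $f(m)$ be the longest running time of the search in Lemma 1(c) on lexicons of size at most $m$ and lengths at most $m$. Any scale $g\ge f$ will do. If the rules of $R$ never increase size, the antecedents in the search have size $O(n)$, so the search takes elementary time. $\square$

## 1.5 Discovering homogeneous lexicons

Fix a scale $g$, and write $L(I)$ for $L_{R_g}(I)$. Effectively enumerate all lexicons $I_0,I_1,\dots$ of $R_g$, with $I_0$ empty. By Proposition 5 and Lemma 4 we can compute from each $I_i$ a lexicon $J_i$ generating $L(I_i)^\flat$. Every $L(J_i)$ is homogeneous, and $L(J_i)=L(I_i)$ whenever $L(I_i)$ is homogeneous. Therefore

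$$\{L(J_i):i\ge0\}=\Lambda TL(R_g)_{\rm hom}.\tag{1.1}$$

With this enumeration in hand, the learning technique is standard. It combines identification by enumeration (Gold, 1967) with the treatment of long absence as negative evidence (Kapur and Bilardi, 1992). We call the procedure HTL.

1. The input is a finite list $t_1,\dots,t_m$ of sentences, possibly with repetitions. Let $D$ be the set of its members.
2. Compute $\mathrm{cl}(D)$.
3. Let $n$ be the largest integer with $g(n^2)\le m$, or $0$ if there is none.
4. For $i=0,1,\dots$, test whether $D\subseteq L(J_i)$ and $L(J_i)_{\le n}\subseteq\mathrm{cl}(D)$.
5. Output the first $J_i$ that passes both tests.

Let $\Lambda TL(R_g)_{\rm htl}$ be the class of languages generated by the outputs.

**12 PROPOSITION** *HTL halts on every input, and its output generates every input sentence. Moreover,*

$$\Lambda TL(R_g)_{\rm htl}\subseteq\Lambda TL(R_g)_{\rm hom}.$$

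*Proof.* The tests are decidable by Lemma 1(c). The language $\mathrm{cl}(D)$ is homogeneous and finite, hence finitely typed and $g$-bounded. By Proposition 5 and (1.1) it is some $L(J_i)$, and this $J_i$ passes both tests. The remaining claims follow from step 4 and (1.1). $\square$

A *text* for a nonempty language $L$ is an infinite sequence whose set of members is $L$. It is *timely* if, for all but finitely many $n$, its first $g(n^2)$ entries include all of $L_{\le n}$. The procedure *converges to $L$* on a text if it returns one and the same lexicon for $L$ on all sufficiently long initial segments.

**13 PROPOSITION** *Let $L\in\Lambda TL(R_g)_{\rm hom}$.*

*(a) HTL converges to $L$ on every timely text for $L$.*

*(b) HTL outputs a lexicon for $L$ on some finite list of members of $L$. Hence*

$$\Lambda TL(R_g)_{\rm hom}\subseteq\Lambda TL(R_g)_{\rm htl}.$$

*(c) Let $\mu$ be a probability distribution on $L$. Suppose that for some $c$, every member of length $n$ has probability at least $1/g(cn)$. Then HTL converges to $L$ with probability one on independent draws from $\mu$.*

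The procedure is told neither $\mu$ nor $c$. For every scale, the hypothesis of (c) holds if the probabilities are at least $2^{-p(n)}$ for some polynomial $p$.

*Proof.* (a) Let $i$ be least with $L(J_i)=L$. As the input grows, the number $n$ in step 3 tends to infinity. By timeliness, eventually $L_{\le n}\subseteq D$, so $J_i$ passes both tests from some point on.

Let $j<i$. If some member of $L$ is missing from $L(J_j)$, then $J_j$ fails the first test once that member has appeared. Otherwise there is a sentence $t\in L(J_j)\setminus L$. Homogeneity gives $\mathrm{cl}(D)\subseteq L$, so $J_j$ fails the second test once $n$ reaches the length of $t$. The output is thus eventually always $J_i$.

(b) The empty list yields $J_0$, which generates the empty language. If $L$ is nonempty, list it in order of length, repeating the last member forever if it is finite. Since $L$ is $g$-bounded, there is a $c$ with $|L_{\le n}|\le g(cn)\le g(n^2)$ for $n\ge c$. This text is timely, and (a) applies.

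(c) Increase $c$ so that also $|L_{\le n}|\le g(cn)$, and put $G_n=g(cn)$. For $n>c$ we have $g(n^2)\ge2^{G_n}$. The probability that the first $g(n^2)$ draws miss some member of $L_{\le n}$ is therefore at most

$$G_n\exp(-2^{G_n}/G_n).$$

The $G_n$ are distinct positive integers, so these bounds have a finite sum. By the Borel–Cantelli lemma, the draws almost surely form a timely text. $\square$

Propositions 12 and 13, together with Corollary 11, give the main result.

**14 COROLLARY** *For every permitted logic $R$ one can construct a permitted logic $R_g$ such that*

$$\Lambda TL(R)_{\rm hom}\subseteq\Lambda TL(R_g)_{\rm hom}=\Lambda TL(R_g)_{\rm htl}.$$

*The equality holds for every scale $g$. With $R$ ranging over permitted logics and $g$ over scales,*

$$\bigcup_R\Lambda TL(R)_{\rm hom}=\bigcup_g\Lambda TL(R_g)_{\rm htl}=\{L: L\text{ is homogeneous, decidable and finitely typed}\}.$$

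Neither the dependence of $R_g$ on $R$ nor the restriction on texts can simply be removed. The second half of the next proof is the argument of Gold (1967).

**15 PROPOSITION** *(a) No single permitted logic generates every language in $\bigcup_R\Lambda TL(R)_{\rm hom}$.*

*(b) Suppose a procedure converges correctly on every text for every nonempty finite homogeneous language. Then every infinite homogeneous language has a text on which the procedure is wrong infinitely often.*

*Proof.* (a) Effectively enumerate the lexicons $I_1,I_2,\dots$ of a permitted $R$. In the notation of Example 2, put $S=\{n:\kappa_n\notin L_R(I_n)\}$. Then $L_S$ is homogeneous, decidable and finitely typed, and it differs from every $L_R(I_n)$.

(b) Build a text for the infinite language $L$ in stages. At each stage append the next member of $L$, and let $H$ be the closure of the sentences listed so far. This is a finite homogeneous subset of $L$. Append members of $H$ cyclically until the procedure outputs a lexicon for $H$, as it must. The resulting text produces a wrong output at every stage. $\square$

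In particular, no class that is identifiable in the limit from arbitrary texts contains $\Lambda TL(R_g)_{\rm hom}$. We leave open whether every permitted $R$ has a procedure which outputs lexicons of $R$ itself and has range exactly $\Lambda TL(R)_{\rm hom}$. As for human languages, Example 2 and Corollary 14 show that homogeneity places no bound on computational complexity beyond the decidability already ensured by the logic. Any sharper bound must come from a further condition or from the choice of logic.

## Bibliography

- Barker, C. and C. Shan (2014). *Continuations and Natural Language*. Oxford University Press.
- Carpenter, B. (1999). The Turing-completeness of multimodal categorial grammars. In J. Gerbrandy, M. Marx, M. de Rijke, and Y. Venema, eds., *JFAK: Essays dedicated to Johan van Benthem on the occasion of his 50th birthday*. ILLC, University of Amsterdam.
- Church, A. (1937). Combinatory logic as a semigroup (abstract). *Bulletin of the American Mathematical Society*, **43**:333.
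- Davis, M. (1956). A note on universal Turing machines. In C. E. Shannon and J. McCarthy, eds., *Automata Studies*, pp. 167–175. Princeton University Press.
- Fulop, S. A. (2003). Discovering a new class of languages. In *Proceedings of Mathematics of Language 8*.
- Fulop, S. A. (2010). Grammar induction by unification of type-logical lexicons. *Journal of Logic, Language and Information*, **19**:353–381.
- Fulop, S. A. (2011). Erratum to: Grammar induction by unification of type-logical lexicons. *Journal of Logic, Language and Information*, **20**:135–136.
- Gold, E. M. (1967). Language identification in the limit. *Information and Control*, **10**:447–474.
- Huet, G. and D. Lankford (1978). On the uniform halting problem for term rewriting systems. Rapport Laboria 283, IRIA.
- Kapur, S. and G. Bilardi (1992). Language learning from stochastic input. In *Proceedings of the Fifth Annual Workshop on Computational Learning Theory*. ACM.
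- Moortgat, M. (1997). Categorial type logics. In J. van Benthem and A. ter Meulen, eds., *Handbook of Logic and Language*. Elsevier.
- Moot, R. (2002). *Proof Nets for Linguistic Analysis*. Ph.D. thesis, Utrecht University.
- Moot, R. (2026). Type-logical grammars and formal languages. arXiv:2611.12618.
- Virágh, J. (1980). Deterministic ascending tree automata I. *Acta Cybernetica*, **5**:33–42.
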